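# Second-order accurate simultaneous inference for additive regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Choi (2026) obtained a Gumbel limit, without a rate, for the uniform error of bias-corrected smooth backfitting estimators. For the same estimators we prove a Gaussian approximation to the studentized uniform error, jointly over the components, in which the first-order effects of skewness, studentization and bias cancel. Let $h$ be the bandwidth and $\beta_n$ the order of the ratio of bias to standard error. The resulting multiplier bootstrap band has coverage error $O(n^\epsilon\{n^{-1/2}+\beta_n^2\})$ for every $\epsilon>0$. For components centered at their sample means the error is $O(n^\epsilon\{(nh)^{-1}+\beta_n^2\})$, which can be made $O(n^{-3/4+\epsilon})$. These rates need a smooth kernel and stronger conditions on the errors. Under the conditions of Kim and Choi, the same band still has polynomial accuracy.

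**Keywords:** additive models, smooth backfitting, simultaneous confidence band, coverage error, multiplier bootstrap

## 1 Introduction

A confidence band for a regression curve is useful only if its coverage is close to the nominal level. The classical calibration for kernel estimators uses an extreme value limit, which is approached at a logarithmic rate (Hall, 1991). The bootstrap does better (Hall, 1993; Neumann & Polzehl, 1998; Chernozhukov et al., 2014). In univariate regression, the strong approximation of Neumann and Polzehl bounds the coverage error by $(nh)^{-1/2}+\beta_n$, up to a factor $n^\epsilon$. We call such a bound *first order*. At a single point, two-sided intervals attain its square, $(nh)^{-1}+\beta_n^2$ (Hall, 1992; Calonico et al., 2022).

Higher-order theory for maxima is an active subject. Koike (2024) derived Edgeworth expansions in high dimensions. Their remainders involve the inverse of the smallest eigenvalue of the covariance matrix, and this eigenvalue collapses when a smooth curve is evaluated on a fine grid. Related work treats maxima of finitely many self-normalized sums (arXiv:2612.33613), the undercoverage caused by studentizing a supremum (arXiv:2612.45061), and higher-order couplings (Cattaneo et al., 2026).

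For additive models, bands have been obtained from two-step estimators (Song & Yang, 2010; Gregory et al., 2021) and from debiased sparse fits (Lu et al., 2020; Bach et al., 2020). Our starting point is Theorem 3.1 of Kim and Choi (2026), a Gumbel limit for one bias-corrected smooth backfitting (SBF) component. Bai et al. (2026) have since justified a multiplier bootstrap for the difference of two SBF components under serial dependence, also as a limit theorem. To our knowledge, no bound beyond first order is available for additive models.

In this paper, we obtain such bounds for the estimators of Kim and Choi. There are three obstacles. Backfitting makes each fitted value depend on every observation, so the supremum does not split into independent blocks. The bias is only as smooth as the unknown components. Finally, SBF centers each component at a sample mean, whose error is correlated with the backfitting weights. Our main tool shows that the coverage probability is a smooth functional of the band boundary, with derivatives of size $n^{o(1)}$.

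Section 2 describes the estimators and assumptions, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2 Bias-corrected local linear SBF

### 2.1 Local linear SBF

We observe $n$ independent copies of $(\mathbf X,Y)$, where $\mathbf X\in[0,1]^d$, $d$ is fixed, and
$$Y=m_0+\sum_{j=1}^d m_j(X_j)+\varepsilon,\qquad E(\varepsilon\mid \mathbf X)=0,\quad Em_j(X_j)=0 .$$
Let $P$ and $P_n$ be the law and the empirical law of $\mathbf X$. For a bandwidth vector $\mathbf g$, put
$$K_g(x,y)=\frac{K((x-y)/g)}{\int_0^1K((x'-y)/g)\,dx'},\qquad \mathbf v_j(x,y)=\Big(1,\frac{y-x}{g_j}\Big)^{\!\top},\qquad \mathbf k_j=\mathbf v_jK_{g_j}.$$
For $Q\in\{P,P_n\}$ and $l\ne j$, define
$$M_{jj}(x)=\int \mathbf k_j(x,y_j)\mathbf v_j(x,y_j)^\top dQ(y),\qquad M_{jl}(x,x')=\int \mathbf k_j(x,y_j)\mathbf k_l(x',y_l)^\top dQ(y),$$
$$S_jr(x)=M_{jj}(x)^{-1}\!\int \mathbf k_j(x,y_j)r(y)\,dQ(y),\qquad T_jf(y)=\int_0^1\mathbf k_j(x,y_j)^\top f(x)\,dx .$$
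Take $Q=P_n$ and view the responses as a function on the design points. The SBF estimator $\hat m_j(\cdot\,;\mathbf g)$ (Mammen et al., 1999; Jeon et al., 2022) is the first coordinate of $f_j$, where
$$(\mathcal Af)_j:=f_j+\sum_{l\ne j}S_jT_lf_l=S_j(Y-\bar Y),\qquad Q(T_jf_j)=0,\qquad 1\le j\le d. \tag{2.1}$$

### 2.2 Bias reduction

Following Cheng et al. (2018), Kim and Choi fix $L\ge2$ auxiliary bandwidth vectors $\mathbf b_\ell$ and regress $\hat m_j(\cdot\,;\mathbf b_\ell)$ on $b_{j,\ell}^2$, by ordinary or weighted least squares. Both of their estimators have the form
$$\hat m_j^{\#}=\hat m_j(\cdot\,;\mathbf h)-h_j^2\sum_{\ell=1}^L\omega_{j\ell}\,\hat m_j(\cdot\,;\mathbf b_\ell),\qquad \sum_\ell\omega_{j\ell}=0,\quad \sum_\ell\omega_{j\ell}b_{j,\ell}^2=1 .$$
Thus $\hat m_j^{\#}(x)=\sum_iw_{ij}(x)Y_i$, with weights computable from the design. Below, $c$ denotes a generic positive constant.

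- **(A1)** The density of $\mathbf X$ is bounded away from zero and infinity on $[0,1]^d$, and its marginals $p_j$ are Lipschitz.
- **(A2)** $K$ is a symmetric probability density supported on $[-1,1]$, and $K\in C^\infty(\mathbb R)$.
- **(A3)** $E(|\varepsilon|^q\mid\mathbf X)$ is bounded for every $q$. For each $\mathbf x$, the law of $\varepsilon$ given $\mathbf X=\mathbf x$ dominates $c$ times Lebesgue measure on some interval of length $c$.
- **(A4)** Each $m_j''$ is Lipschitz.
- **(A5)** $h_j\asymp h$, $b_{j,\ell}\asymp b$ and $|\omega_{j\ell}|\lesssim b^{-2}$. Either $b\asymp h$ or $h=o(b)$. The quantities $b$, $(nh^2)^{-1}$ and $\beta_n:=(nh)^{1/2}h^2b$ are $O(n^{-c})$.

Conditions (A1), (A4) and (A5) hold in the setting of Kim and Choi's Theorem 3.1. We need no smoothness of the joint density or of the variance function. We also allow $b\asymp h$, which their theorem excludes and their data analyses use. Conditions (A2) and (A3) are stronger than theirs. The second part of (A3) is a Cramér-type condition, as is usual in second-order theory.

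## 3 Simultaneous inference

### 3.1 Uniform distributional approximation

Fix a nondegenerate closed interval $I\subset(0,1)$ and a nonempty set $J\subset\{1,\dots,d\}$. The constraint in (2.1) centers $m_j$ at $\bar m_j=n^{-1}\sum_im_j(X_{ij})$. We therefore consider two targets, indexed by $\iota\in\{0,1\}$:
$$m_j^{1}=m_j,\qquad m_j^{0}=m_j-\bar m_j .$$
Kim and Choi treat $\iota=1$ and $J=\{j\}$.

Let $\sigma_i^2=E(\varepsilon_i^2\mid\mathbf X_i)$ and $\hat\varepsilon_i=Y_i-\bar Y-\sum_j\hat m_j(X_{ij};\mathbf h)$. Put $s_j^2=\sum_iw_{ij}^2\sigma_i^2$ and $\hat s_j^2=\sum_iw_{ij}^2\hat\varepsilon_i^2$. Let $\Sigma$ be the covariance matrix of $(m_j(X_j))_j$. Take $e_i,e_i'\sim N(0,1)$ and $\mathbf z\sim N(0,\Sigma)$, independent of each other and of the data. Define
$$\hat\Delta=\max_{j\in J}\sup_{I}\frac{|\hat m_j^{\#}-m_j^\iota|}{\hat s_j},\qquad \Delta^G=\max_{j\in J}\sup_I\frac{|\sum_iw_{ij}\sigma_ie_i+\iota n^{-1/2}z_j|}{s_j},$$
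$$\Lambda_n=\frac1{nh}+\beta_n^2+\frac{\iota}{\sqrt n}.$$

**Theorem 3.1.** *Assume (A1)–(A5). For $\iota\in\{0,1\}$ and every $\epsilon>0$,*
$$\sup_{u\in\mathbb R}\big|\mathbb P(\hat\Delta\le u)-\mathbb P(\Delta^G\le u)\big|=O(n^\epsilon\Lambda_n).$$

The proof shows that the error process comes close to the band boundary only near a bounded number of points. There it is determined, up to a negligible error, by finitely many derivatives. A small reserved part of the sample gives these derivatives a smooth joint density. Lindeberg's method and a sign symmetry then apply.

Several of these ideas have precedents. Lopes (2022) used part of a sum to smooth a maximum. Azaïs and Wschebor (2001) derived regularity of the law of a Gaussian maximum from nondegeneracy of derivatives. Cancellation by parity is classical for two-sided intervals (Hall, 1992).

### 3.2 Confidence bands and uniform testing

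For $\alpha\in(0,1)$, let $\hat q_\alpha$ be the $(1-\alpha)$-quantile, given the data, of
$$\max_{j\in J}\sup_I\frac1{\hat s_j}\Big|\sum_iw_{ij}\hat\varepsilon_ie_i+\frac{\iota}{n}\sum_i\hat m_j(X_{ij};\mathbf h)e_i'\Big| .$$
The second sum reproduces the centering error. The band is $\mathrm{SCB}_j(x)=[\hat m_j^{\#}(x)\pm\hat q_\alpha\hat s_j(x)]$.

**Theorem 3.2.** *Assume (A1)–(A5). For $\iota\in\{0,1\}$ and every $\epsilon>0$,*
$$\mathbb P\big(m_j^\iota(x)\in \mathrm{SCB}_j(x)\text{ for all }x\in I,\ j\in J\big)=1-\alpha+O(n^\epsilon\Lambda_n).$$

The test that rejects hypothesized components when they leave the band has the same error in size. The next result, obtained by standard methods, covers the kernels and errors allowed by Kim and Choi.

**Proposition 3.1.** *In (A2), let $K$ be merely Lipschitz. Replace (A3) by the conditions that $E|\varepsilon|^q<\infty$ for some $q>4$ and that $E(\varepsilon^2\mid\mathbf X)$ is bounded away from zero and infinity. Then the coverage error in Theorem 3.2 is $O(n^{-c})$ for some $c>0$.*

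Throughout the range (A5), $\Lambda_n$ is smaller than the first-order bound by a power of $n$. For $b\asymp h$, ignoring factors $n^\epsilon$, the rates are as follows.

| $h$ | first-order bound | Theorem 3.2, $\iota=1$ | Theorem 3.2, $\iota=0$ |
|---|---|---|---|
| $n^{-1/5}$ | $n^{-1/5}$ | $n^{-2/5}$ | $n^{-2/5}$ |
| $n^{-1/4}$ | $n^{-3/8}$ | $n^{-1/2}$ | $n^{-3/4}$ |

The proof also gives $\hat q_\alpha=(1+o_p(1))\sqrt{2\log(1/h)}$. Hence the critical value agrees with the Gumbel one to first order.

## 4 Conclusion

A finite-sample Gaussian calibration of bias-corrected SBF gives joint bands whose coverage error is quadratic in the bias and has no term of order $(nh)^{-1/2}$. For sample-centered components, the bound matches that of two-sided pointwise intervals up to $n^\epsilon$. We have not proved matching lower bounds. We do not know whether the term $\iota n^{-1/2}$ can be removed, or whether these rates hold for the Epanechnikov kernel.

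---

# SUPPLEMENTARY MATERIAL

**Organization.** Section S.1 fixes notation. Section S.2 states four lemmas and deduces the results of Section 3. Section S.3 proves the lemmas.

## S.1 Notation and standard inequalities

An event is *overwhelming* if its probability is $1-O(n^{-D})$ for every $D$. As in random matrix theory, $U\prec x$ or $U=O_\prec(x)$ means that $\{|U|\le n^\epsilon x\}$ is overwhelming for every $\epsilon>0$. We use this for nonrandom $U$ too. A bound involving an order of differentiation $\nu$ is asserted for every fixed $\nu$.

Put $N=nh$ and $\tau=N^{-1/2}+\beta_n$. Then $h^{3/2}\lesssim\tau\le n^{-c}$ and $\tau^2\lesssim\Lambda_n$. The residue classes of $\{1,\dots,n\}$ modulo $\lceil N\rceil$ are called *groups* and denoted by $\mathcal G$.

Let $\mathcal T\subset\mathbb R$ consist of one translate of $I/h$ for each $j\in J$, at mutual distances at least $\log n$. At the point $t$ representing $x\in I$ in copy $j$, and for $\xi\in\mathbb R^d$, set
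$$a_i(t)=\frac{w_{ij}(x)}{s_j(x)},\qquad B(t)=\frac{E(\hat m_j^\#(x)\mid\text{design})-m_j^0(x)}{s_j(x)},\qquad \mu_\xi(t)=\frac{\xi_j}{\sqrt N s_j(x)} .$$
Let $Z=\sum a_i\varepsilon_i$, $G=\sum a_i\sigma_ie_i$, $\Gamma=\sum\sigma_i^2a_i\otimes a_i$ and $\xi^*=\sqrt h\,\mathbf z$. Let $\hat\sigma$ be the function $\hat s_j/s_j$ on $\mathcal T$. Unless stated otherwise, we condition on the design.

Write
$$\|f\|_\nu=\max_{k\le\nu}\sup|f^{(k)}|,\qquad [f]_\nu=\max_{k\le\nu}\sup_t\Big(\sum_if_i^{(k)}(t)^2\Big)^{1/2}$$
for a function and a family of functions, respectively. For a kernel $\Upsilon$, let $\|\Upsilon\|_{\pi,\nu}$ be the infimum of $E\|f\|_\nu\|\tilde f\|_\nu$ over representations $\Upsilon=E(f\otimes\tilde f)$.

The Marcinkiewicz–Zygmund (MZ) inequality states that $\|\sum\zeta_i\|_{L^q}\lesssim\|(\sum\|\zeta_i\|^2)^{1/2}\|_{L^q}$ for independent centered Hilbert-valued $\zeta_i$. Combine it with $\|f\|_0^q\lesssim\int(|f|^q+|f'|^q)$. For independent centered real $\zeta_i$ with bounded moments of all orders, this gives
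$$\Big\|\sum f_i\zeta_i\Big\|_\nu\prec[f]_{\nu+1},\qquad \Big\|\sum f_i\otimes\tilde f_i\Big\|_{\pi,\nu}\prec[f]_{\nu+1}[\tilde f]_{\nu+1}. \tag{S.1}$$
The first bound also holds in every $L^q$, and the second follows from it with $\zeta_i=e_i$.

Expand $\Upsilon(\cdot,t)$ in an orthonormal basis $(f_i)$ of the Sobolev space $H^{\nu+2}(\mathcal T)$. Sobolev embedding gives $[f]_{\nu+1}\lesssim1$, so (S.1) and Parseval's identity yield
$$\|\Upsilon\|_{\pi,\nu}\prec\max_{k\le\nu+1}\sup_t\|\partial_t^k\Upsilon(\cdot,t)\|_{H^{\nu+2}}. \tag{S.2}$$
Taylor's formula gives the interpolation inequality
$$|\phi^{(r)}(0)|\lesssim \ell^{-r}\sup_{|s|\le\ell}|\phi(s)|+\ell^{R-r}\sup_{|s|\le\ell}|\phi^{(R)}(s)|,\qquad r<R. \tag{S.3}$$

Let $\mathcal S=\mathcal T\times\{+,-\}$. A function $f$ on $\mathcal T$ has an even extension to $\mathcal S$, still written $f$, and an odd extension $f^{o}(t,\pm)=\pm f(t)$. We replace the indicator of $\{\sup y\le0\}$ by
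$$\Psi(y)=\exp\Big(-\int_{\mathcal S}e^{n^2y}\Big).$$
This functional is invariant under exchanging the two signs. Its $r$th derivative has norm $O(n^{2r})$ with respect to $\|\cdot\|_0$. Hence complements of overwhelming events can be ignored in all expectations below.

## S.2 Proof of main results

**Lemma S.1.** *There is an overwhelming set $\mathcal E_n$ of designs on which the following hold uniformly.*

*(a) $[a]_\nu\lesssim1$, $\|a_i\|_{H^\nu}\lesssim N^{-1/2}$, $[(a_i)_{i\in\mathcal G}]_\nu\prec N^{-1/2}$ and $\|\mu_\xi\|_\nu\lesssim|\xi|$. Also $|\Gamma(s,t)|\le1/\log n$ if $|s-t|\ge\log n$.*

*(b) If $\lambda(f)=\sum_l\sum_{k<k_l}c_{lk}f^{(k)}(t_l)$ with $\sum_lk_l\le\nu$, then $|\lambda(f)|\lesssim\|f\|_\nu\,\{\operatorname{Var}\lambda(G)\}^{1/2}$. The constant does not depend on the $t_l$ or the $c_{lk}$.*

*(c) $\|B\|_1\lesssim\tau$. We have $\hat\varepsilon_i=\varepsilon_i-\sum_kH_{ik}\varepsilon_k-\varrho_i$, where $H$ and $\varrho$ depend only on the design, $|H_{ii}|+\sum_kH_{ik}^2\lesssim1/N$ and $|\varrho_i|\lesssim h^2$. Moreover $\bar m_j\prec n^{-1/2}$, and*
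$$n^{-1}\sum_i\hat m_j(X_{ij};\mathbf h)\hat m_l(X_{il};\mathbf h)=\Sigma_{jl}+O_\prec(N^{-1/2}+h^2).$$

*(d) If $\dagger$ marks the quantities of another design in $\mathcal E_n$, then $\|\Gamma-\Gamma^\dagger\|_{\pi,\nu}\prec N^{-1/2}$, $\|\mu_\xi-\mu^\dagger_\xi\|_0\prec N^{-1/2}|\xi|$ and $\|B-B^\dagger\|_0\prec N^{-1/2}+h^2$.*

Fix a design in $\mathcal E_n$. Let $F$ be the distribution function of $\Delta^G=\|G+\iota\mu_{\xi^*}\|_0$ and $q_\alpha$ its $(1-\alpha)$-quantile. Put $u_n=(1-\gamma_n)\sqrt{2\log(1/h)}$ with $\gamma_n=(\log n)^{-1/4}$. Then
$$F(u_n)\le\tfrac1n,\quad F(\log n)\ge1-\tfrac1n,\quad q_\alpha\sim u_n,\quad |F(u)-F(q_\alpha)|\gtrsim\min(1,|u-q_\alpha|). \tag{S.4}$$
For the first bound, drop $\mu_{\xi^*}$ by Anderson's inequality and select $\asymp1/(h\log n)$ points that are $\log n$ apart. Slepian's inequality, applied with common correlation $1/\log n$, bounds $F(u_n)$ by
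$$\exp(-c\gamma_n^2\log^2n)+\exp(-h^{-c\gamma_n}).$$
The upper bounds on $\Delta^G$ follow from a union bound on a grid of mesh $n^{-\epsilon}$, since $\|G\|_1\prec1$ and $|\xi^*|\prec\sqrt h$. The last claim follows from the Gaussian isoperimetric inequality, because $\Delta^G$ is a $2$-Lipschitz function of standard normal variables.

Call a random function $U$ on $\mathcal S$ *$(\kappa,\nu)$-regular* if
$$U=\sum_{i\le2n}\{\phi_i^{o}\zeta_i-\psi_i(\zeta_i^2-1)\}+y_0-u,\qquad u\ge u_n,$$
where the $\zeta_i$ are independent, each distributed as $N(0,1)$ or as some $\pm\varepsilon_k/\sigma_k$. The functions $\phi_i,\psi_i$ on $\mathcal T$ and $y_0$ on $\mathcal S$ are nonrandom, and each of
$$\max_i\|\phi_i\|_\nu,\qquad[\psi]_\nu,\qquad\|y_0\|_0,\qquad\max_{k,l\le\nu}\sup\Big|\partial_s^k\partial_t^l\Big(\sum\phi_i\otimes\phi_i-\Gamma\Big)\Big|$$
is at most $n^{-\kappa}$. We say *regular* when this holds for some $\kappa>0$ and each fixed $\nu$, for large $n$.

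**Lemma S.2.** *Given $\kappa,\epsilon>0$ and $r\ge0$, there is $\nu$ such that, for large $n$ and every $(\kappa,\nu)$-regular $U$,*
$$|E\,D^{r+1}\Psi(U)[f,v_1,\dots,v_r]|\le n^\epsilon\|f\|_0\prod_{l}\|v_l\|_\nu, \tag{S.5}$$
$$|E\,D^2\Psi(U)[f,f]|\le n^\epsilon\|f\|_1^2 . \tag{S.6}$$

If $y$ is $n$-Lipschitz on each interval of $\mathcal S$, then
$$\Psi(y+1/n)-e^{-n/2}\le\mathbf 1\{\sup y\le0\}\le\Psi(y-1/n)+e^{-n/2}.$$
Let $U$ be regular with $\|y_0\|_1\le1$, and let $R$ be any random function with $\|R\|_0\prec x$, where $1/n\le x\le n^{-c}$. Monotonicity of $\Psi$ and (S.5) with $r=0$ give
$$\mathbb P\{\sup(U+R)\le0\}=E\Psi(U)+O_\prec(x). \tag{S.7}$$

Call $V=\sum\vartheta_i(\varepsilon_i^2-\sigma_i^2)$ *admissible* if the functions $\vartheta_i$ are nonrandom and $[(\vartheta_i)_{i\in\mathcal G}]_\nu\prec1/N$ uniformly over the groups.

**Lemma S.3.** *Let $V$ be admissible, let $u\ge u_n$, and put $A(\xi)=E\Psi\big((Z+B+\mu_\xi)^{o}-V-u\big)$. Then*
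$$EA(\iota\xi^*)=F(u)+O_\prec(\tau^2). \tag{S.8}$$
*For each $\kappa>0$, uniformly in $|\xi|\le n^{-\kappa}$,*
$$A(\xi)=E\Psi\big((G+B+\mu_\xi)^{o}-u\big)+O_\prec(N^{-1/2}). \tag{S.9}$$

**Lemma S.4.** *Uniformly in $u\in[u_n,\log n]$, there is an admissible $V$ with $\|u\hat\sigma-u-V\|_0\prec\Lambda_n$. There is also an admissible $V$ with $\|\hat q_\alpha\hat\sigma-q_\alpha-V\|_0\prec\Lambda_n$.*

We also use the Gaussian interpolation formula. If $G_\theta$ is centered Gaussian with covariance $\Gamma_0+\theta\Upsilon$ and $U_\theta=G_\theta^o+y+\theta v$, then
$$\frac{d}{d\theta}E\Psi(U_\theta)=E(\mathcal L\Psi)(U_\theta),\qquad \mathcal L=\tfrac12D^2[\Upsilon^o]+D[v]. \tag{S.10}$$
Here $\Upsilon^o$ is the odd extension in both variables. The second derivative is given by $\mathcal L^2$.

### S.2.1 Proof of Theorems 3.1 and 3.2

For Theorem 3.1, (S.4) and monotonicity allow us to assume $u\in[u_n,\log n]$. For Theorem 3.2, take $u=q_\alpha$, so that $F(u)=1-\alpha$. Choose the corresponding $V$ from Lemma S.4.

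Put $\xi_0=-\sqrt N(\bar m_j)_j$, so that $|\xi_0|\prec\sqrt h$. The standardized estimation error is $Z+B+\iota\mu_{\xi_0}$. By Lemma S.4 and (S.7), the event in either theorem has conditional probability $A(\iota\xi_0)+O_\prec(\Lambda_n)$. For $\iota=0$, (S.8) finishes the proof.

For $\iota=1$, it remains to show that $A(\xi_0)-A(\xi^*)$ has unconditional mean $O_\prec(\Lambda_n)$. The difficulty is that $A$ and $\xi_0$ depend on the same design. Fix one reference design in $\mathcal E_n$, marked by $\dagger$.

Interpolate between the two Gaussian models by (S.10). The intermediate fields are regular, so (S.5), (S.7) and Lemma S.1(d) give $|F(u)-F^\dagger(u)|\prec N^{-1/2}$. By (S.4), $|q_\alpha-q_\alpha^\dagger|\prec N^{-1/2}$. The same interpolation, combined with (S.9), now gives
$$|A(\xi)-A^\dagger(\xi)|\prec N^{-1/2}+h^2\qquad\text{for }|\xi|\le n^{-\kappa},$$
for every $\kappa>0$. On the same ball, all derivatives of $A$ and $A^\dagger$ are $O_\prec(1)$ by (S.5). Apply (S.3) with $\ell=n^{-\kappa}/2$, taking $\kappa$ small and then $R$ large. This gives $|\nabla(A-A^\dagger)|\prec N^{-1/2}+h^2$ for $|\xi|\le h^{1/4}$. Therefore
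$$A(\xi_0)-A(\xi^*)=A^\dagger(\xi_0)-A^\dagger(\xi^*)+O_\prec(n^{-1/2}+h^{5/2}).$$
If $h\le n^{-1/5}$, then $h^{5/2}\le n^{-1/2}$. Otherwise $h^{5/2}\le nh^7\lesssim\beta_n^2$. So the remainder is $O_\prec(\Lambda_n)$.

The function $A^\dagger$ is nonrandom. The vector $\xi_0$ is a sum of $n$ independent centered vectors of size $O(\sqrt{h/n})$, and it has the same covariance as $\xi^*$. Replace the summands by Gaussian ones, one at a time. The intermediate sums lie in $\{|\xi|\le h^{1/4}\}$ with overwhelming probability. Third-order Taylor expansion thus gives
$$EA^\dagger(\xi_0)-EA^\dagger(\xi^*)\prec n(h/n)^{3/2}\le n^{-1/2}.\qquad\square$$

### S.2.2 Proof of Proposition 3.1

The bounds on the weights and the bias in Section S.3.1 that involve no derivatives hold for Lipschitz $K$. The weights and the bias have polynomially bounded Lipschitz constants. We may therefore replace $\mathcal T$ by a grid of $p=n^{O(1)}$ points.

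Truncate the errors at $n^{1/4}$ and recenter them. We have $|a_i|\le n^{-1/4-c}$ and, unconditionally,
$$E\sum_i|\varepsilon_i|^k\mathbf 1\{|\varepsilon_i|>n^{1/4}\}\lesssim n^{k/4}n^{1-q/4},\qquad k=0,1,2 .$$
By Markov's inequality, outside an event of probability $n^{-c}$, this changes $Z$ and $\Gamma$ by at most $n^{-c}$. The new summands are bounded by $n^{-c}$. Bernstein's inequality then gives $\max_i|\hat\varepsilon_i-\varepsilon_i|\le n^{-c}$, and puts the bootstrap covariance within $n^{-c}$ of $\Gamma$ entrywise. The contributions of $B$, $\mu_{\xi_0}$ and $\hat\sigma-1$ to $\hat\Delta$ are also $O(n^{-c})$.

We use three results of Chernozhukov et al. for $p$-vectors whose variances are bounded above and below.

1. A sum of $n$ independent centered vectors with entries bounded by $x\ge n^{-1/2}$ matches its Gaussian counterpart on rectangles up to $O(\{x^2\log^7(pn)\}^{1/6})$ (2017, Proposition 2.1).
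2. Gaussian maxima whose covariances differ entrywise by at most $x$ are at Kolmogorov distance $O(x^{1/3}\{1\vee\log(p/x)\}^{2/3})$ (2015, Theorem 2).
3. A Gaussian maximum lies in a given interval of length $x$ with probability $O(x\sqrt{\log p})$ (Nazarov's inequality; 2017, Lemma A.1).

Hence, outside an event of probability $n^{-c}$, the conditional law of $\hat\Delta$ and the bootstrap law are both within $n^{-c}$ of the law of $\|G\|_0$. So $\hat q_\alpha$ lies between the $(1-\alpha\mp n^{-c})$-quantiles of $\|G\|_0$, and the claim follows. $\square$

## S.3 Proofs of additional results

### S.3.1 Proof of Lemma S.1

**Step 1: empirical moments.** Let $\mathcal E_n$ be the set of designs for which
$$|P_n(R)-P(R)|\le\log n\sqrt{P(R)/n}+n^{-1}\log^2n$$
for all rectangles $R$, and no group has more than $\log^2n$ values $X_{ij}$ in an interval of length $h$, for any $j$. It is overwhelming by Bernstein's inequality and discretization. We shrink it in Step 6.

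Fix $\mathbf g\in\{\mathbf h,\mathbf b_1,\dots,\mathbf b_L\}$, of order $g$. Put $\kappa_1=\log n/\sqrt{ng}$ and $\kappa_2=\log n/\sqrt{ng^2}$. Integration by parts gives, for every $k$,
$$g^k|\partial_x^k(M_{jj}^{P_n}-M_{jj}^P)|\lesssim\kappa_1,\qquad g^k|\partial_x^k(M_{jl}^{P_n}-M_{jl}^P)|\lesssim\kappa_2 .$$
So $g^k\partial_x^kM_{jj}^{-1}$ and $g^k\partial_x^kM_{jl}$ are bounded for both choices of $Q$.

Let $c_K=\int u^2K(u)\,du$. On $[2g_j,1-2g_j]$, the Lipschitz property of $p_j$ gives
$$M_{jj}=p_j\operatorname{diag}(1,c_K)+O(g+\kappa_1),\qquad g^k\partial^kM_{jj}=O(g+\kappa_1)\quad(k\ge1).$$
Likewise, the local kernel moment of order three and its scaled derivatives are $O(g+\kappa_1)$ there. For $Q=P$ the term $\kappa_1$ is absent.

**Step 2: stability.** Let $\langle f,\tilde f\rangle=\sum_j\int f_j^\top M_{jj}\tilde f_j$. Given $\mathbf X$, draw $x_j$ independently from the densities $K_{g_j}(\cdot,X_j)$, and put $W_j=\mathbf v_j(x_j,X_j)^\top f_j(x_j)$. The joint density of $\mathbf X$ dominates $c\prod p_j$. So for $Q=P$,
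$$\langle f,\mathcal Af\rangle=E\Big(\sum W_j\Big)^2\gtrsim\sum\operatorname{Var}W_j=\langle f,f\rangle-\sum(PT_jf_j)^2 .$$
By Step 1, passing to $P_n$ changes these forms by $o(\|f\|_{L^2}^2)$. This bounds $\|f\|_{L^2}$ by the right side of (S.11) below. Since $S_jT_l$ has a bounded integral kernel, for both choices of $Q$,
$$\|f\|_\infty\lesssim\|\mathcal Af\|_\infty+\max_j|QT_jf_j| . \tag{S.11}$$
Because $QT_jS_jr=Qr$, the operator $\mathcal A$ preserves the subspace defined by the constraints in (2.1). It is coercive there, hence invertible.

**Step 3: weights.** Let $\mathbf u=(1,0)^\top$. For $y\in[0,1]^d$ put $f_j^0=M_{jj}^{-1}\mathbf k_j(\cdot,y_j)$. Then $\|f_j^0\|_{L^1}\lesssim1$ and $QT_jf_j^0=1$. Let $f^0+\varphi$ be the constrained solution of $\mathcal Af=(f_j^0-\mathbf u)_j$, that is,
$$\varphi_j=-\mathbf u-\sum_{l\ne j}S_jT_l(f_l^0+\varphi_l),\qquad QT_j\varphi_j=-1 .$$
For $Q=P_n$ and $y=\mathbf X_i$, the weight of $Y_i$ in $\hat m_j(\cdot\,;\mathbf g)$ is $n^{-1}\mathbf u^\top(f_j^0+\varphi_j)$.

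By (S.11), $\varphi=O(1)$, and differentiating the equation gives $g^k\partial^k\varphi_j=O(1)$. Subtracting the equations for $P_n$ and $P$ and repeating the argument gives $g^k\partial^k(\varphi_j^{P_n}-\varphi_j^P)=O(\kappa_2)$.

Now combine the bandwidths as in Section 2.2. We obtain functions $w_j^Q$ with $w_{ij}(x)=n^{-1}w_j^{P_n}(x,\mathbf X_i)$ and
$$h^k|\partial_x^kw_j^Q(x,y)|\lesssim \mathcal W:=1+h^{-1}(1+|x-y_j|/h)^{-3}, \tag{S.12}$$
$$h^k|\partial_x^k(w_j^{P_n}-w_j^P)(x,y)|\prec N^{-1/2}\mathcal W+(nh^2)^{-1/2}. \tag{S.13}$$
Let $\tilde a_i$ be the function $\sqrt Nw_{ij}$ on $\mathcal T$. Under the marginals of $P_n$, intervals of length $h$ have mass $O(h)$ and squares of side $h$ have mass $O(h^2)$. Summing (S.12) therefore gives the first three bounds of (a) for $\tilde a_i$. It also shows that the covariance at distance at least $\log n$ is $O(h+\log^{-3}n)$. Applied to $\hat m_j(\cdot\,;\mathbf h)$, it gives the bounds on $H$.

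**Step 4: nondegeneracy.** Write $K^{[x]}=x^{-1}K(\cdot/x)$. Put $K_j^*=K^{[h_j/h]}$ if $h=o(b)$, and $K_j^*=K^{[h_j/h]}-h_j^2\sum_\ell\omega_{j\ell}K^{[b_{j,\ell}/h]}$ if $b\asymp h$. In both cases $K_j^*$ has integral one and support in a fixed interval $[-R,R]$. Convolution with it is unipotent on polynomials of degree less than $\nu$, with a bounded inverse.

Let $\lambda$ be as in (b) and let $\|f\|_\nu\le1$. Use the coordinate $x/h$ on each copy. Split the nodes $t_l$ into clusters at gaps longer than $2R+2$, so that each cluster has bounded diameter. The Hermite interpolant of $f$ on a cluster has bounded coefficients in Newton form, since divided differences are bounded by derivatives. Deconvolve this polynomial by $K_j^*$, and restrict the result to the $(R+1)$-neighborhood of the convex hull of the cluster.

Summing over the clusters in copy $j$ gives a function $\chi_j$ of bounded variation, supported on at most $\nu$ intervals of bounded length. By construction, $\lambda((K_j^**\chi_j)_j)=\lambda(f)$.

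Put $\theta_i=N^{-1/2}\sum_l\chi_l(X_{il}/h)$, so that $\sum\theta_i^2\lesssim1$. On copy $j$,
$$\sum_i\theta_i\tilde a_i=K_j^**\chi_j+o(1)\quad\text{in }\|\cdot\|_\nu,$$
uniformly in $f$ and the nodes. Indeed, the terms with $l\ne j$ and those involving $\varphi$ are $O(h)$ by Step 3. If $h=o(b)$, the auxiliary fits contribute $O(h^2/b^2)$. The remaining terms are evaluated by Step 1.

With $\|\lambda\|_*=\sup_{\|f\|_\nu\le1}|\lambda(f)|$, the Cauchy–Schwarz inequality now gives
$$\|\lambda\|_*\lesssim\Big(\sum_i\lambda(\tilde a_i)^2\Big)^{1/2}+o(1)\|\lambda\|_* .$$
Since $\sigma_i\asymp1$ by (A3), this is (b) for $\tilde a_i$. Point evaluations show that $\sqrt Ns_j\gtrsim1$. Thus $\sqrt Ns_j$ and its reciprocal have bounded derivatives on $\mathcal T$. Dividing by it proves (a) and (b).

**Step 5: bias.** Put $r_l=m_l-T_lS_lm_l$. The SBF fit to noiseless responses is $S_jm_j-(Qm_j)\mathbf u+\varphi_j$, where now
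$$(\mathcal A\varphi)_j=\sum_{l\ne j}S_jr_l,\qquad QT_j\varphi_j=0 . \tag{S.14}$$
Local linear fitting reproduces lines. So $S_jm_j=(m_j,g_jm_j')^\top+O(g^2)$ and $r_j=O(g^2)$ everywhere.

Let $\bar\kappa=g+\kappa_1$. Near an interior point, split $m_j$ into its quadratic Taylor polynomial and a remainder whose $k$th derivative is $O(g^{3-k})$ for $k\le3$. By Step 1,
$$S_jm_j=\big(m_j+\tfrac12c_Kg_j^2m_j'',\ g_jm_j'\big)^\top+O(g^2\bar\kappa),$$
and the error term has Lipschitz constant $O(g\bar\kappa)$.

Apply $T_j$ at a point at least $3g_j$ from the boundary. Averaging the tangent lines of $m_j$ produces $-\frac12c_Kg_j^2m_j''$, which cancels the displayed bias. So $r_j=O(g^2\bar\kappa)$ at such points.

The boundary strips in coordinate $l$ carry a fraction $O(g)$ of the mass of a window in coordinate $j\neq l$. Hence $S_jr_l=O(g^2\bar\kappa)$, with derivative $O(g\bar\kappa)$. By (S.11) and (S.14), $\varphi_j$ obeys the same bounds.

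The terms in $m_j''$ cancel in $\hat m_j^\#$. Thus $\|B\|_1\lesssim\beta_n+h^2\log n\lesssim\tau$. We have also shown $|\varrho_i|\lesssim h^2$. The last claims of (c) follow from Step 1 and the bound $\sup|\hat m_j(\cdot\,;\mathbf h)-m_j|\prec N^{-1/2}+h^2$, which is given by (S.1) and (S.12).

**Step 6: dependence on the design.** Let $\bar a_i$ be the function $\sqrt Nn^{-1}w_j^P(\cdot,\mathbf X_i)$ on $\mathcal T$. By (S.13), $[\tilde a-\bar a]_\nu\prec N^{-1/2}$. By (S.1), the kernels $\sum\sigma_i^2\tilde a_i\otimes\tilde a_i$ and $\sum\sigma_i^2\bar a_i\otimes\bar a_i$ therefore differ by $O_\prec(N^{-1/2})$ in $\|\cdot\|_{\pi,\nu}$.

The second kernel is a sum of i.i.d. terms, and $\|\bar a_i\|_{H^\nu}\lesssim N^{-1/2}$. By (S.2) and MZ, it lies within $O_\prec(N^{-1/2})$ of its mean. The diagonal of the first kernel is $Ns_j^2$, so the claims in (d) about $\Gamma$ and $\mu_\xi$ follow.

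For the bias, subtracting tangent lines shows that $S_jm_j$ and $r_j$ change by $O(g^2\kappa_1)$ when $P$ is replaced by $P_n$. Since $r_l^P$ is nonrandom and $O(g^2)$, Bernstein's inequality gives $(S_j^{P_n}-S_j^P)r_l^P\prec g^2\kappa_1$ uniformly. Also, $(\mathcal A^{P_n}-\mathcal A^P)\varphi^P$ and $P_nT_j\varphi_j^P$ are $O(g^3\kappa_2)=O(g^2\kappa_1)$. So (S.11) gives $\varphi^{P_n}-\varphi^P\prec g^2\kappa_1$. After standardization, this is the claim about $B$.

By a diagonal argument, these countably many bounds hold together on an overwhelming subset of $\mathcal E_n$. $\square$

### S.3.2 Proof of Lemma S.2

We may assume $\kappa\le1$. Let
$$\Phi(y)=\Psi(y)\Big(c_0+\int fe^{n^2y}\Big),\qquad |c_0|\le1,\quad\|f\|_0\le1 .$$
This functional is bounded, and its $r$th derivative is $O(n^{2r})$. Steps 1–3 show that, for any $r\ge1$ and $\epsilon>0$, there is $\nu$ such that
$$|E\,D^r\Phi(U)[v,\dots,v]|\le n^\epsilon\qquad\text{whenever }\|v\|_\nu\le1 . \tag{S.15}$$

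Choose the parameters in the following order:

- $\delta=n^{-\epsilon_0}$, with $0<\epsilon_0<\min\{\kappa/10,\ \epsilon/(3r+2)\}$;
- $D_0=2r(r+1)$, and an integer $k$ with $\delta^{k/12}\le n^{-D_0}$;
- $\eta=\delta^{1/(12k)}$, and an integer $M$ with $\eta^M\le n^{-D_0-3}$;
- $\nu=kM+2$.

The integers $k$, $M$ and $\nu$ do not depend on $n$.

**Step 1: two reserved sets.** Put $\rho_1=\delta^4$ and $\rho_2=\delta^{1/6}$. Assign each index independently to $R_1$, to $R_2$ or to neither, with probabilities $\rho_1$, $\rho_2$ and $1-\rho_1-\rho_2$. Hoeffding's inequality on a fine grid bounds the resulting fluctuations by $n^{-\kappa}\log n=o(\rho_1)$. We can therefore fix an outcome with
$$\sum_{i\in R_a}\phi_i\otimes\phi_i=\rho_a(\Gamma+o(1)),\qquad a=1,2, \tag{S.16}$$
including derivatives of order at most $\nu-1$ in each variable.

Take $p\le kM$ nodes, counted with multiplicity. Let $\Theta=(\Theta_1,\dots,\Theta_p)$ be a basis of the corresponding functionals in Lemma S.1(b), chosen so that $\operatorname{Cov}\Theta(G)=I_p$. That lemma gives $|\Theta(f)|\lesssim\|f\|_p$. For arbitrary nonrandom $\theta_i\in\mathbb R^p$ and an independent $\mathbf e\sim N(0,I_p)$, put
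$$\Xi=\sum_{i\in R_a}\{\Theta(\phi_i)\zeta_i+\theta_i(\zeta_i^2-1)\}+n^{-D_0-3}\mathbf e .$$
We claim that its density $p_\Xi$ satisfies, for each $l\ge0$,
$$\sup|\nabla^lp_\Xi|\lesssim\rho_a^{-(p+l)/2}. \tag{S.17}$$

By (A3), the law of $\zeta_i$ contains, with a fixed weight, a uniform law on an interval of fixed length inside a fixed bounded set. Under such a uniform law,
$$|Ee^{\mathrm i(x\zeta+y\zeta^2)}|\le1-c\min(1,x^2+y^2).$$
This follows from Taylor's formula near the origin, van der Corput's lemma far from it, and compactness in between. Hence $|Ee^{\mathrm i(x\zeta_i+y\zeta_i^2)}|\le e^{-c\min(1,x^2)}$ for all $x$ and $y$.

For $\mathbf x\in\mathbb R^p$, (S.16) gives $\sum_{R_a}(\mathbf x^\top\Theta(\phi_i))^2\ge\rho_a|\mathbf x|^2/2$. Each term is $O(n^{-2\kappa}|\mathbf x|^2)$. Therefore
$$|Ee^{\mathrm i\mathbf x^\top\Xi}|\le\exp\big\{-c\rho_a\min(|\mathbf x|^2,n^{2\kappa})-\tfrac12n^{-2D_0-6}|\mathbf x|^2\big\}.$$
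Since $\rho_an^{2\kappa}\ge n^\kappa$, Fourier inversion proves (S.17).

**Step 2: there are few near-contacts.** Let
$$Z_1=\sum_{i\notin R_1}\phi_i\zeta_i,\qquad Z_2=\sum_{i\notin R_1\cup R_2}\phi_i\zeta_i .$$
We show that the following holds outside an event of probability $O(n^{-D_0})$.

(C) *If $\|Z_1\|_0\le u+\delta$, then $\{|Z_1|\ge u-\delta\}$ is contained in the $2\eta$-neighborhood of a set of $k$ points.*

Take an equispaced grid of mesh between $\delta^{2/3}/2$ and $\delta^{2/3}$ in each interval of $\mathcal T$, including the endpoints. Call a grid point *high* if $|Z_2|\ge u_n-2$ there.

For $l$ points that are $\log n$ apart, any signed sum of the values of $Z_2$ has variance at most $l+o(1)$. Truncate the $\zeta_i$ at $n^{\kappa/2}$ and apply Bernstein's inequality. All $l$ points are then high with probability at most $h^ln^{o(1)}$. So the expected number of such separated $l$-tuples of high points is at most $\delta^{-2l/3}n^{o(1)}$.

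If there are more than $\delta^{-3/4}$ high points, there are at least $(\delta^{-3/4}/2)^l$ such ordered tuples. This has probability at most $\delta^{l/12}n^{o(1)}$. As $l$ is arbitrary, there are at most $\delta^{-3/4}$ high points with overwhelming probability.

Call a grid point a *contact* if $\big||Z_1|-u\big|\le2\delta$ there. By (S.1) and (S.16), $\|Z_1-Z_2\|_0\le1$ with overwhelming probability, and then every contact is high.

Condition on $Z_2$. Fix $k$ high points that are $\eta$ apart, and let $\Theta$ correspond to the $k$ point evaluations. Interpolation by bump functions of width $\eta$ gives $|\Theta(f)|\lesssim\eta^{-k}\max_l|f(t_l)|$. If all $k$ points are contacts, then $\Theta(Z_1-Z_2)$ lies in one of $2^k$ fixed balls of radius $O(\delta\eta^{-k})$. Adding $n^{-D_0-3}\mathbf e$ changes only the constant in this radius, with probability at least $1/2$. By (S.17), the event has probability
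$$O\big((\delta\eta^{-k}\rho_2^{-1/2})^k\big)=O(\delta^{5k/6}).$$
There are at most $\delta^{-3k/4}$ tuples. So, outside an event of probability $O(\delta^{k/12})$, no $k$ contacts are $\eta$ apart. A maximal $\eta$-separated set of contacts then has fewer than $k$ elements, and every contact is within $\eta$ of it.

Finally, $\|Z_1\|_2\le\delta^{-1/3}$ with overwhelming probability, and then linear interpolation on the grid has error at most $\delta$. If $\|Z_1\|_0\le u+\delta$, every point with $|Z_1|\ge u-\delta$ therefore has a contact as a grid neighbor. This proves (C). We add arbitrary grid points to obtain exactly $k$ points.

**Step 3: reduction to finitely many derivatives.** Write $U=U_1+W$, where $W$ collects the terms indexed by $R_1$. Let $p=kM$ and $|s|\le1/n$. By (S.1) and (S.16),
$$\|U_1-Z_1^o+u\|_0\prec n^{-\kappa},\qquad\|W\|_p\prec\delta^2,\qquad\|Z_1\|_p\prec1 .$$
We work on the corresponding overwhelming events and on (C).

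If $\|Z_1\|_0>u+\delta$, then $U+sv\ge\delta/4$ on an interval of length $\delta^2$, and $\Phi(U+sv)=O(e^{-n})$.

Otherwise put $\mathcal H=\{Z_1^o\ge u-\delta\}\subset\mathcal S$. Off $\mathcal H$ we have $U+sv\le-\delta/2$. So restricting the integrals in $\Phi$ to $\mathcal H$ changes its value by $O(e^{-n})$. Denote the restricted functional by $\Phi_{\mathcal H}$.

Let $\chi$ be smooth, with $\chi(x)+\chi(-x)=1$ and $\chi=1$ on $[1,\infty)$. For a function $y$ on $\mathcal S$, put
$$y^\flat(t)=\chi(Z_1(t))\,y(t,+)-\chi(-Z_1(t))\,y(t,-).$$
Then $(y^\flat)^o=y$ on $\mathcal H$, $(\phi_i^o)^\flat=\phi_i$, and $\|y^\flat\|_p\prec\|y\|_p$.

Let $\Theta$ correspond to the $k$ points in (C), each with multiplicity $M$. Put $\gamma(t)=\operatorname{Cov}(\Theta(G),G(t))\in\mathbb R^p$, whose derivatives are bounded. The function $y^\flat-\Theta(y^\flat)^\top\gamma$ vanishes to order $M$ at the $k$ points. By Taylor's formula it is $O(\eta^M\|y^\flat\|_p)$ on $\mathcal H$.

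Define
$$\Phi_0(\theta)=\Phi_{\mathcal H}\big(U_1+(\theta^\top\gamma)^o\big)\,\mathbf 1\{|\theta|\le\delta^{2-1/p}\},\qquad \Xi=\Theta(W^\flat)+n^{-D_0-3}\mathbf e .$$
The functional $\Phi_{\mathcal H}$ is $O(n^2)$-Lipschitz, $|\Xi|\prec\delta^2$, and $|\Theta(v^\flat)|\prec1$. So with overwhelming probability,
$$\Phi(U+sv)=\Phi_0\big(\Xi+s\Theta(v^\flat)\big)+O(n^{-D_0}).$$

Set $\Phi_0=0$ if (C) fails, if $\|Z_1\|_0>u+\delta$, or if $|\Theta(v^\flat)|>1/\delta$. Condition on the variables outside $R_1$. This fixes $\Phi_0$, $\Theta$ and $v^\flat$, and $\Xi$ has the form required for (S.17). Differentiating its density shows that
$$E\Phi(U+sv)=\phi(s)+O(n^{-D_0}),\qquad |\phi^{(r)}|\lesssim\delta^{2p-1}\rho_1^{-(p+r)/2}\delta^{-r}=\delta^{-3r-1},$$
where $\phi(s)=E\Phi_0(\Xi+s\Theta(v^\flat))$.

Take $r$th divided differences with step $s_0=n^{-2r-2}$. The $(r+1)$st derivative of $E\Phi(U+sv)$ is $O(n^{2r+2})$. So the left side of (S.15) is
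$$O\big(\delta^{-3r-1}+s_0^{-r}n^{-D_0}+s_0n^{2r+2}\big)=O(\delta^{-3r-1}).$$
This proves (S.15).

**Step 4: one bounded direction.** We have $D\Psi(y)[f]=-n^2\Psi(y)\int fe^{n^2y}$. Hence $|E\,D\Psi(U)[f]|\le\|f\|_0\,|E\,D\Psi(U)[1]|$, and (S.15) with $\Phi=\Psi$ gives (S.5) for $r=0$.

For general $r$, let $\|f\|_0\le1$, $\|v\|_\nu\le1$ and $\phi(s)=E\,D\Psi(U+sv)[f]$. For $|s|\le\ell=n^{-\epsilon'}$, the field $U+sv$ is regular with a smaller $\kappa$. For any fixed $R$ and large enough $\nu$, the case $r=0$ and (S.15) give $|\phi|\le n^{\epsilon'}$ and $|\phi^{(R)}|\le n^3$. By (S.3),
$$|\phi^{(r)}(0)|\lesssim n^{(r+1)\epsilon'}+n^{3-(R-r)\epsilon'} .$$
Choose $\epsilon'$ small and then $R$ large. Polarization in $v$ gives (S.5).

**Step 5: two Lipschitz directions.** Direct differentiation gives
$$E\,D^2\Psi(U)[f^2,1]-E\,D^2\Psi(U)[f,f]=\iint\{f(s)-f(t)\}^2\,d\Pi(s,t),$$
where $d\Pi=\frac12n^4E\{\Psi(U)e^{n^2U(s)+n^2U(t)}\}\,ds\,dt$ is a positive measure.

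Place the intervals of $\mathcal S$ on the line at distances at least one. Apply the identity and (S.5) to $\cos\omega t$ and $\sin\omega t$, and integrate over $\omega\in[0,1]$. Since
$$\int_0^1|e^{\mathrm i\omega s}-e^{\mathrm i\omega t}|^2d\omega\gtrsim\min(1,|s-t|^2),$$
we obtain $\iint\min(1,|s-t|^2)\,d\Pi\lesssim n^{\epsilon/2}$.

For general $f$, the right side of the identity is thus $O(n^{\epsilon/2}\|f\|_1^2)$. The first term on the left is $O(n^{\epsilon/2}\|f\|_0^2)$ by (S.5). This proves (S.6). $\square$

### S.3.3 Proof of Lemma S.3

Let $Z_{\mathcal G}$, $G_{\mathcal G}$ and $V_{\mathcal G}$ be the contributions of a group to $Z^o$, $G^o$ and $V$. They are centered, and by (S.1),
$$\|Z_{\mathcal G}\|_\nu+\|G_{\mathcal G}\|_\nu\prec N^{-1/2},\qquad\|V_{\mathcal G}\|_\nu\prec N^{-1}.$$
For $\theta\in[-1,1]$, let $\varsigma_{\mathcal G}$ be independent random signs with mean $\theta$, and put
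$$\phi(\theta)=E\Psi\Big(\sum_{\mathcal G}(\varsigma_{\mathcal G}Z_{\mathcal G}-V_{\mathcal G})+\theta B^o+\iota\mu_{\xi^*}^o-u\Big).$$
Then $\phi(1)=EA(\iota\xi^*)$. The invariance of $\Psi$ and the symmetry of $\xi^*$ make $\phi$ even. So $|\phi(1)-\phi(0)|\le\sup|\phi''|$.

Differentiating the law of $\varsigma_{\mathcal G}$ in $\theta$ removes that group and applies the operator
$$\mathcal D_{\mathcal G}\Psi(y)=\tfrac12E\{\Psi(y+Z_{\mathcal G}-V_{\mathcal G})-\Psi(y-Z_{\mathcal G}-V_{\mathcal G})\}.$$
Since $EZ_{\mathcal G}=0$, Taylor's formula writes this as
$$-\int_0^1E\,D^2\Psi(y-xV_{\mathcal G})[Z_{\mathcal G},V_{\mathcal G}]\,dx+\frac14\int_{-1}^1(1-|x|)^2E\,D^3\Psi(y+xZ_{\mathcal G}-V_{\mathcal G})[Z_{\mathcal G}^{\otimes3}]\,dx .$$
In both terms, the product of the norms of the directions is $O_\prec(N^{-3/2})$.

The derivative $\phi''$ is obtained by applying
$$\sum_{\mathcal G\ne\mathcal G'}\mathcal D_{\mathcal G}\mathcal D_{\mathcal G'}+2\sum_{\mathcal G}\mathcal D_{\mathcal G}D[B^o]+D^2[B^o,B^o]$$
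to $\Psi$ and averaging over the remaining groups. Condition on the signs, on $\xi^*$ and on the removed groups, of which there are at most two. The remaining field is regular with overwhelming probability. Use (S.5) for the two sums, with $f=B^o$ in the second, and (S.6) for the last term. This gives
$$|\phi''|\prec N^2N^{-3}+N\cdot N^{-3/2}\|B\|_0+\|B\|_1^2\lesssim\tau^2 .$$

At $\theta=0$, replace $\varsigma_{\mathcal G}Z_{\mathcal G}-V_{\mathcal G}$ by $G_{\mathcal G}$, one group at a time. All intermediate fields are conditionally regular as before. In the Taylor expansion, odd powers of $\varsigma_{\mathcal G}Z_{\mathcal G}$ and of $G_{\mathcal G}$ have mean zero, $EV_{\mathcal G}=0$, and the second moments of $Z_{\mathcal G}$ and $G_{\mathcal G}$ agree. By (S.5), each replacement costs at most $n^\epsilon$ times
$$E\big(\|Z_{\mathcal G}\|_\nu^4+\|G_{\mathcal G}\|_\nu^4+\|Z_{\mathcal G}\|_\nu^2\|V_{\mathcal G}\|_\nu+\|V_{\mathcal G}\|_\nu^2\big)\prec N^{-2}.$$
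Summing over the groups and using (S.7) gives $\phi(0)=F(u)+O_\prec(1/N)$. This proves (S.8).

For (S.9), make the same replacements without random signs. Each now costs $O_\prec(N^{-3/2})$. $\square$

### S.3.4 Proof of Lemma S.4

**Step 1: the estimated covariance.** Let $\Upsilon_1=\sum(\varepsilon_i^2-\sigma_i^2)\,a_i\otimes a_i$. By MZ and Lemma S.1(a), every $L^q$ norm of $\|\partial_t^k\Upsilon_1(\cdot,t)\|_{H^\nu}$ is $O(N^{-1/2})$. The supremum over $t$ is handled as in (S.1). So (S.2) gives $\|\Upsilon_1\|_{\pi,\nu}\prec N^{-1/2}$.

Next,
$$\hat\varepsilon_i^2-\varepsilon_i^2=\{(\hat\varepsilon_i-\varepsilon_i)^2-2H_{ii}\varepsilon_i^2\}-2\varrho_i\varepsilon_i-2\varepsilon_i\sum_{k\ne i}H_{ik}\varepsilon_k .$$
Multiply by $a_i\otimes a_i$, sum over $i$, and estimate the three parts in $\|\cdot\|_{\pi,\nu}$.

The term in braces is $O_\prec(N^{-1}+h^4)$ uniformly in $i$, and by (S.1) so is its contribution. The second part is $O_\prec(h^2N^{-1/2})$, by the argument used for $\Upsilon_1$.

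For the third part, decoupling (de la Peña & Giné, 1999, Theorem 3.1.1) bounds its moments by a constant times those obtained when the $\varepsilon_k$ are replaced by independent copies. The inner sums then have $L^q$ norms $O(N^{-1/2})$. So MZ and (S.2) give $O_\prec(1/N)$.

All three parts are $O_\prec(\tau^2)$. In particular,
$$\big\|\hat\sigma-1-\tfrac12\operatorname{diag}\Upsilon_1\big\|_\nu\prec\tau^2 . \tag{S.18}$$
This proves the first assertion, with $\vartheta_i=ua_i^2/2$.

By Lemma S.1(c), the covariance of the bootstrap centering term is in error by $O_\prec(h(N^{-1/2}+h^2))$. Hence the bootstrap process, divided by $s_j$, has covariance
$$\operatorname{Cov}(G+\iota\mu_{\xi^*})+\Upsilon,\qquad\|\Upsilon-\Upsilon_1\|_{\pi,\nu}\prec\Lambda_n .$$

**Step 2: the estimated quantile.** Put $U_0=(G+\iota\mu_{\xi^*})^o-q_\alpha$ and $f_0=-E\,D\Psi(U_0)[1]$. By (S.5) and (S.7),
$$F(q_\alpha+n^{-1/2})-F(q_\alpha)=f_0n^{-1/2}+O_\prec(1/n).$$
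So $f_0\gtrsim1$ by (S.4). Define
$$\ell_i=\frac1{2f_0}E\big\{q_\alpha D\Psi(U_0)[a_i^2]-D^2\Psi(U_0)[a_i^o,a_i^o]\big\},\qquad L_n=\sum_i\ell_i(\varepsilon_i^2-\sigma_i^2).$$
For any choice of signs, (S.1) gives $\|\sum_{i\in\mathcal G}\pm a_i\otimes a_i\|_{\pi,\nu}\prec1/N$. By (S.5), $\sum_{i\in\mathcal G}|\ell_i|\prec1/N$. Thus $L_n$ is admissible and $L_n\prec N^{-1/2}$.

Let $\hat F$ be the bootstrap distribution function, and let $|u-q_\alpha|\le n^{-c}$. Given the data, apply (S.10) starting from $U_0$, with the kernel $\Upsilon$ and $v=q_\alpha-u\hat\sigma$. After conditioning on their centering terms, the intermediate fields are regular with overwhelming probability.

A second-order expansion in $\theta$, together with (S.5), (S.7) and (S.18), gives
$$\hat F(u)=1-\alpha+f_0(u-q_\alpha-L_n)+O_\prec\big(\Lambda_n+|u-q_\alpha|^2\big),$$
uniformly in $u$. Evaluate this at $u=q_\alpha+L_n\pm n^\epsilon\Lambda_n$, for small $\epsilon$. Monotonicity of $\hat F$ gives
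$$\hat q_\alpha=q_\alpha+L_n+O_\prec(\Lambda_n).$$
Combining this with (S.18) proves the second assertion, with $\vartheta_i=\ell_i+q_\alpha a_i^2/2$. $\square$
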